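\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\M}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\al}{\alpha}
\newcommand{\sg}{\sigma}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{A Short Proof of the Large-Noise Limit for Harvesting a Stochastic Population above a Positive Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the mixed regular-singular harvesting problem of Tran, Le, and Yin, which ends when the population falls below a positive threshold. Under growth conditions on the drift, they proved that the value function tends to the value of immediate harvesting as the noise intensity tends to infinity. They treated multiplicative and additive noise separately. We obtain both theorems from one short argument, in which reduction of order produces an explicit supersolution. The argument uses a uniform lower bound on the noise. The drift may exceed the discount rate times the surplus population by any nondecreasing $C^1$ function $h$ of the surplus with $\int_1^\infty h(s)s^{-2}ds<\infty$. We also obtain a bound on the relative error that is uniform in the initial population.

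\medskip
\noindent{\bf Key words.} Harvesting problem, singular control, large white noise, regime switching, reduction of order
\end{abstract}

\section{Introduction}

This note studies how strong environmental noise affects the value of a harvested population. Singular control models of harvesting are analyzed in \cite{AS,A2000} for one-dimensional diffusions and in \cite{SSZ,TY} under regime switching. The effect of large noise on harvesting is considered in \cite{AS,TY}, and it is explored numerically in \cite{HT} for a model with seeding. In the related dividend problem for Brownian motion with drift, the infinite-variance limit can be read from explicit formulas; see \cite{GS}.

The closest work is that of Tran, Le, and Yin \cite{TLY}. Their model allows harvesting and renewing at both bounded and unbounded rates, and it stops when the population falls below a level $\lambda$. The result that they single out as new, and that we take as their main theorem, is the large-noise limit \cite[Theorems 3.6 and 3.7]{TLY}. It states that, for $\lambda>0$ and under growth conditions on the drift $b$,
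$$V(x,\al)\to q(x-\lambda)\quad\text{locally uniformly in $x$ as } N\to\infty,$$
if the noise coefficient satisfies $|\sg|\ge Nx$ or $|\sg|\ge N$. Here $V$ is the value function, $x$ is the initial population, $\al$ is the initial regime, and $q$ is the net price of an instantaneously harvested unit. We know of no other proof in this generality.

The two kinds of noise receive separate proofs in \cite{TLY}. Each fixes a tolerance and a compact interval, adds a suitably small multiple of $(x+1)^\beta$ to $q(x-\lambda)$, and estimates the resulting terms with the help of a second growth bound on $b$. The additive case also requires an auxiliary exponent and a division of the half-line into two regions.

We keep from \cite{TLY} the plan of bounding $V$ by a nearly linear concave supersolution. The passage from a supersolution to a bound on $V$ is the usual verification argument (see \cite{FS,SSZ} and \cite[Lemma 3.1]{TLY}), and we write it out. The simplification is that we solve for the supersolution, so that there are no error terms to estimate. Let $y=x-\lambda$ and let $\delta$ be the discount rate. As is customary in one-dimensional harvesting (see, e.g., \cite{A2000}), we compare the drift with $\delta y$. In terms of the tangent intercept $D=\Phi-y\Phi'$ of a function $\Phi$,
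\begin{equation}\label{e:idea}
\delta\Phi-\delta y\Phi'-\frac{N^2}{2}\Phi''=\delta D+\frac{N^2}{2y}D'.
\end{equation}
This is the classical reduction of order. For $D=1-e^{-\delta y^2/N^2}$, the right side is identically $\delta$. Multiplying this $D$ by a nondecreasing function $h$ makes the right side at least $\delta h$. The upper bound needs no other computation.

The outcome is as follows. (i) A single short proof covers both theorems, with no parameters to tune and no cases. (ii) The power bound on the excess drift is relaxed to an integral condition. (iii) Under that condition, the relative error has an explicit bound on the whole half-line.

Section 2 recalls the model. Section 3 contains the complete proof. Section 4, which the proof does not use, gives an example on the sharpness of the result. Section 5 closes with some remarks.

\section{Formulation}

We use the model and notation of \cite{TLY}. On a filtered probability space satisfying the usual conditions, let $w(\cdot)$ be a standard Brownian motion and let $\Lambda(\cdot)$ be an independent continuous-time Markov chain with finite state space $\M$. Write $\R_+=[0,\infty)$. The controlled population obeys
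\begin{equation}\label{e:X}
\begin{aligned}
X(t)=x&+\int_0^t\big[b(X(s),\Lambda(s))-f(X(s),C(s))\big]ds\\
&+\int_0^t\sg(X(s),\Lambda(s))\,dw(s)-Y(t)+Z(t),
\end{aligned}
\end{equation}
with $X(0-)=x$, $\Lambda(0)=\al$, and $Y(0-)=Z(0-)=0$. The regular control $C$ takes values in a compact set $\cU\subset\R$ containing $0$. The processes $Y$ and $Z$ record the amounts harvested and renewed by impulses. Fix $\lambda>0$ and put
$$\cS=[\lambda,\infty),\qquad \tau=\inf\{t\ge0:X(t)\notin\cS\}.$$

Let $0<q<a_1<r$. These are the net unit income from impulsive harvesting, the market price, and the total unit cost of impulsive renewing, respectively. The regular control has running cost $g\ge0$, so it earns at the rate $p(x,\al,c)=a_1f(x,c)-g(x,\al,c)$. With discount rate $\delta>0$, the payoff collected by time $t$ is
\begin{equation}\label{e:R}
R(t)=\int_0^{t\wedge\tau}e^{-\delta s}p(X(s),\Lambda(s),C(s))\,ds
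+\int_{[0,t\wedge\tau]}e^{-\delta s}\big(q\,dY(s)-r\,dZ(s)\big).
\end{equation}
The payoff functional of $\Psi=(C,Y,Z)$ is $J(x,\al,\Psi)=\E R(\infty)$.

\medskip
\noindent{\bf Control strategy.} We call $\Psi$ admissible if the following hold.
\begin{itemize}
\item[(a)] $\Psi$ is adapted to the filtration generated by $w$ and $\Lambda$. The paths of $Y$ and $Z$ are nondecreasing, right-continuous, and piecewise constant, with no common jumps and no jumps after $\tau$.
\item[(b)] Equation \eqref{e:X} has a unique solution, and $X(t)\in\cS$ for $t\le\tau$.
\item[(c)] The $dY$ and $dZ$ integrals in $R(\infty)$ have finite expectations, and $J(x,\al,\Psi)\ge0$.
\end{itemize}
The value function $V(x,\al)$ is the supremum of $J(x,\al,\Psi)$ over admissible $\Psi$. We retain the standing assumptions of \cite{TLY}.
\begin{itemize}
\item[(A)] The coefficients $b$ and $\sg$ are locally Lipschitz in $x$, and the uncontrolled equation has a unique global solution from every initial state. The functions $f$ and $g$ are bounded and continuous, and $f(\cdot,0)=0$.
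\end{itemize}

\begin{rem}
Two conventions follow the proofs in \cite{TLY}. First, (c) is written there as $0\le J<\infty$, and the expectation is taken term by term in the proof of their Lemma 3.1. Second, their definition excludes an impulse at time $\tau$ itself, although their large-noise proofs use one. We allow such an impulse. Remark \ref{rem:bd} shows that our bounds hold under either rule.
\end{rem}

\section{Properties of the Value Function}

We first prove a two-sided bound and then deduce the limit theorems of \cite{TLY}. Let $h:\R_+\to\R_+$ be a nondecreasing $C^1$ function with
\begin{equation}\label{e:int}
\int_1^\infty\frac{h(s)}{s^2}\,ds<\infty.
\end{equation}
For $N>0$, define
\begin{equation}\label{e:D}
D_N(y)=\frac{2r}{\delta}\,h(y)\big(1-e^{-\delta y^2/N^2}\big),\qquad
\e_N=\int_0^\infty\frac{D_N(s)}{s^2}\,ds.
\end{equation}
The integrand extends to a $C^1$ function on $\R_+$, is integrable by \eqref{e:int}, and decreases to $0$ as $N\to\infty$. Hence $\e_N\to0$.

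\begin{thm}\label{thm:main}
Assume {\rm (A)} and $\lambda>0$, and let $h$ be as above. Suppose that on $\cS\times\M\times\cU$,
\begin{equation}\label{e:hyp}
b(x,\al)-\delta(x-\lambda)\le h(x-\lambda),\qquad |f(x,c)|\le h(x-\lambda),\qquad |\sg(x,\al)|\ge N.
\end{equation}
If $N$ is so large that $\e_N\le r-q$, then
$$q(x-\lambda)\le V(x,\al)\le(q+\e_N)(x-\lambda)\quad\text{for all }(x,\al)\in\cS\times\M.$$
\end{thm}

Since $f$ is bounded, the condition on $f$ can always be met by adding a constant to $h$.

\begin{proof}
Write $y=x-\lambda$. For the lower bound, harvest $y$ at time $0$ and do nothing else. The noise does not vanish at $\lambda$, so $\tau=0$ almost surely (Remark \ref{rem:bd} recalls why), and the payoff is $qy$.

For the upper bound, define $\Phi\in C^2(\R_+)$ by
$$\Phi(y)=y\Big(q+\int_y^\infty\frac{D_N(s)}{s^2}\,ds\Big).$$
Then $\Phi-y\Phi'=D_N$, and hence $-y\Phi''=D_N'$. Because $h'\ge0$, this gives
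\begin{equation}\label{e:key}
\delta(\Phi-y\Phi')=2rh\,\big(1-e^{-\delta y^2/N^2}\big),\qquad
-\tfrac12N^2\Phi''\ge 2rh\,e^{-\delta y^2/N^2}.
\end{equation}
Thus $\Phi$ is concave. It also lies above the line $qy$ on all of $\R_+$, so
\begin{equation}\label{e:slope}
q\le\Phi'\le\Phi'(0)=q+\e_N\le r.
\end{equation}
The two right sides in \eqref{e:key} add up to $2rh$. Using \eqref{e:hyp}, $g\ge0$, and $a_1,\Phi'\in[0,r]$, we obtain for every regime and every $c\in\cU$,
\begin{equation}\label{e:drift}
\begin{aligned}
&(b-f)\Phi'+\tfrac12\sg^2\Phi''-\delta\Phi+p\\
&\qquad=(b-\delta y)\Phi'+(a_1-\Phi')f-g-\big[\delta(\Phi-y\Phi')-\tfrac12\sg^2\Phi''\big]\\
&\qquad\le rh+rh-2rh=0.
\end{aligned}
\end{equation}

Now fix an admissible $\Psi$ and apply It\^o's formula to $e^{-\delta t}\Phi(X(t)-\lambda)+R(t)$ on $[0,\tau]$. Its drift is nonpositive by \eqref{e:drift}. Its jumps, including any at time $0$, are nonpositive by \eqref{e:slope}: a harvest lowers $\Phi$ by at least $q\Delta Y$, and a renewal raises $\Phi$ by at most $r\Delta Z$. Since $\Phi\ge0$,
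$$R(t)\le\Phi(y)+\int_0^{t\wedge\tau}e^{-\delta s}\sg(X(s),\Lambda(s))\,\Phi'(X(s)-\lambda)\,dw(s).$$
Let $T_n\uparrow\infty$ be bounded stopping times that localize the stochastic integral. Then $\E R(T_n)\le\Phi(y)$. Condition (c) and the boundedness of $p$ allow dominated convergence, so $J(x,\al,\Psi)\le\Phi(y)\le(q+\e_N)y$.
\end{proof}

\begin{cor}\label{cor}
Assume {\rm (A)} and $\lambda>0$. Suppose that for some $K>0$ and $\beta\in[0,1)$,
$$qb(x,\al)-\delta q(x-\lambda)\le K(1+x^\beta)\quad\text{on }\cS\times\M.$$
Suppose also that either $|\sg(x,\al)|\ge N$ on $\cS\times\M$, or $|\sg(x,\al)|\ge Nx$ on $\cS\times\M$. Then there are constants $K_1$ and $N_0$, independent of $\sg$ and $N$, such that for $N\ge N_0$,
$$0\le V(x,\al)-q(x-\lambda)\le K_1N^{\beta-1}(x-\lambda)\quad\text{on }\cS\times\M.$$
In particular, $V(x,\al)\to q(x-\lambda)$ as $N\to\infty$, uniformly on $[\lambda,M]\times\M$ for every $M>\lambda$.
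\end{cor}

\begin{proof}
Since $Nx\ge N\lambda$ on $\cS$, it suffices to treat $|\sg|\ge N$. Apply Theorem \ref{thm:main} with
$$h(y)=\sup|f|+\frac Kq\big(1+(y+\lambda)^\beta\big).$$
For $N\ge1$ we have $h(Nu)\le N^\beta h(u)$, so the substitution $s=Nu$ in \eqref{e:D} gives $\e_N\le N^{\beta-1}\e_1$.
\end{proof}

Theorem 3.6 of \cite{TLY} follows by taking $\beta\in(0,1)$ and $|\sg|\ge Nx$. Their Theorem 3.7 follows by taking $\beta=0$ and $|\sg|\ge N$. Both theorems also list the bound $xb(x,\al)\le K(1+x^2)$, which we have not used.

\begin{rem}\label{rem:bd}
The lower bound uses the standard fact that a nondegenerate diffusion started at $\lambda$ leaves $\cS$ at once. This is used without comment in \cite{TLY}. We include a proof for completeness.

Choose $\eta>0$ with $4\eta|b|\le N^2$ on $[\lambda,\lambda+\eta]\times\M$. Start the uncontrolled population at $\lambda+u$, where $0\le u<\eta$, and let $\rho$ be the minimum of $\tau$ and the hitting time of $\lambda+\eta$. The function $\chi(y)=y(2\eta-y)$ satisfies $b\chi'+\frac12\sg^2\chi''\le-N^2/2$ for $0\le y\le\eta$. It\^o's formula therefore gives
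$$\eta^2\,\PP(\rho<\tau)+\tfrac12N^2\,\E\rho\le\chi(u)\le2\eta u.$$
For $u=0$ this says that $\tau=0$ almost surely.

In general it gives $\E\int_0^\tau e^{-\delta s}ds\le\E\rho+\delta^{-1}\PP(\rho<\tau)=O(u)$. For $x>\lambda$ and small $u>0$, harvesting down to $\lambda+u$ at time $0$ thus earns $q(x-\lambda)-O(u)\ge0$ and uses no impulse at time $\tau$. For $x=\lambda$ no impulse is needed. Letting $u\downarrow0$ shows that the lower bound survives if impulses at $\tau$ are forbidden. The upper bound survives because the class of strategies only shrinks.
\end{rem}

\section{An Example}

The following example shows that, for concave $h$, condition \eqref{e:int} cannot be dropped from Theorem \ref{thm:main} and the order of $\e_N$ cannot be improved.

\begin{exm}\label{exm}
Let $h:\R_+\to\R_+$ be nondecreasing, concave, and $C^1$, without assuming \eqref{e:int}. Take one regime, $f=g=0$, and $N\ge1$. For $y=x-\lambda\ge0$, set
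$$b=\delta y+h(y),\qquad \sg=y+N.$$
Extend both coefficients linearly to $[0,\lambda]$ so that they vanish at $x=0$. They are globally Lipschitz, and (A) and \eqref{e:hyp} hold.

Fix $\theta\in(0,1/(2\delta+3)]$ such that $2\theta h(y)\le1+y$ on $\R_+$. For $L>0$, put
$$\psi(y)=y\Big(1+\theta\int_y^L\frac{h(s)}{(s+N)^2}\,ds\Big),\qquad 0\le y\le L.$$
Concavity gives $yh'\le h$, and differentiation yields
\begin{gather*}
\psi'\ge1-\frac{\theta yh}{(y+N)^2}\ge\frac12,\qquad
\psi-y\psi'=\frac{\theta y^2h}{(y+N)^2}\le\theta h,\\
-\sg^2\psi''=\theta\Big(\frac{2Nh}{y+N}+yh'\Big)\le3\theta h.
\end{gather*}
Hence $b\psi'+\frac12\sg^2\psi''-\delta\psi\ge(\frac12-\delta\theta-\frac32\theta)h\ge0$.

Consider the strategy that waits until the first time $\gamma$ at which $X=\lambda+L$ and, if $\gamma<\tau$, harvests $L$ at that time. Since $\psi(0)=0$ and $\psi(L)=L$, It\^o's formula shows that its payoff satisfies $qL\,\E[e^{-\delta\gamma};\gamma<\tau]\ge q\psi(y)$. Letting $L\to\infty$ gives
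\begin{equation}\label{e:low}
V(x)-qy\ge q\theta y\int_y^\infty\frac{h(s)}{(s+N)^2}\,ds.
\end{equation}
If \eqref{e:int} fails, it follows that $V(x)=\infty$ for all $x>\lambda$ and all $N\ge1$.

Suppose instead that \eqref{e:int} holds, and let $y\le N$. By translation and the monotonicity of $h$, the integral in \eqref{e:low} is at least $\frac14\int_0^\infty h(s)(s+N)^{-2}ds$. Moreover,
$$\frac{1-e^{-\delta s^2/N^2}}{s^2}\le\min\Big\{\frac1{s^2},\frac{\delta}{N^2}\Big\}\le\frac{4\max\{1,\delta\}}{(s+N)^2}.$$
Therefore $V(x)-qy\ge\kappa\,\e_Ny$ for $0\le y\le N$, where $\kappa>0$ does not depend on $N$ or $y$.
\end{exm}

\section{Further Remarks}

The two relations in \eqref{e:key} explain why one proof suffices. Of the possible gain $2rh$ from holding the population, the noise absorbs the fraction $e^{-\delta y^2/N^2}$ and discounting absorbs the rest. Discounting takes over at large population sizes, so the noise need not grow with $x$. The function $\Phi$ is the same in all regimes, so the bounds do not depend on the switching rates.

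The sharpness in Example \ref{exm} refers to the class $|\sg|\ge N$. We do not claim that the rate is optimal in the narrower class $|\sg|\ge Nx$. There, tracking the constants in the proof of \cite[Theorem 3.6]{TLY} gives an error $O(N^{-2})$ on compact sets. Like the limit theorems of \cite{TLY}, our results assume $\lambda>0$. The other results of that paper, including the Markov chain approximation, are not addressed here.

\end{document}
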